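\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}

\title{The Minimax Surrogate Regret of Online Structured Prediction\\
and Exact Constants for Fenchel--Young Losses}
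\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best possible finite surrogate regret bound in full-information
online structured prediction. \citet{SBTO24} proved a bound proportional to
$\norm{U}_\F^2$, where $U$ is the linear comparator, for sufficiently regularized
Fenchel--Young losses. We show that, for \emph{every} target loss on a finite
output set and \emph{every} non-negative convex surrogate loss, the optimal
coefficient of $\norm{U}_\F^2$ is the best constant in a one-round variance
inequality. Proximal updates, combined with decoding against the Moreau envelope
of the surrogate loss, attain this coefficient for all comparators and horizons at
once. No learner has a smaller coefficient uniformly in the input dimension. We
also characterize when the surrogate regret is finite. We then compute the
coefficient for all five examples of \citet{SBTO24} and attain it with one
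Euclidean projection per round. This improves their bounds by factors of order
$\sqrt d$ for multilabel classification with $d$ labels and $n^2\ln^2 n$ for
ranking $n$ items. For multiclass classification with the logistic loss, the
coefficient is $0.186\ldots$ for any number of classes, which closes the
logarithmic gap between the known upper and lower bounds.
\end{abstract}

\section{Introduction}

In structured prediction, the object to be predicted belongs to a finite but
typically huge set $\Y$, such as the set of label subsets or of permutations.
Predictions are judged by a target loss $L$ that is hard to optimize directly. One
therefore fits score vectors in $\R^d$ with a convex surrogate loss $S$ and decodes
them into outputs. The Fenchel--Young losses of \citet{BMN20} are a widely used
source of such surrogates.

In the online version, a learner sees $x_t$, predicts $\hat y_t$, and is then told
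the correct output $y_t$. Its \emph{surrogate regret} against a linear estimator
$U$ is
\[
  \Reg_T(U)=\sum_{t=1}^T\E_t[L(\hat y_t;y_t)]-\sum_{t=1}^T S(Ux_t;y_t),
\]
where $\E_t$ averages over the learner's randomization in round $t$. Suppose
$\norm{x_t}_2\le C$. For multiclass classification, \citet{vdH20} discovered
bounds of the form
\begin{equation}\label{eq:form}
  \Reg_T(U)\le K\,C^2\norm{U}_\F^2
\end{equation}
with $K$ independent of the horizon and of the input dimension. The main theorem
of \citet[Theorem~4.2]{SBTO24} establishes \eqref{eq:form} for structured outputs
and Fenchel--Young losses with a sufficiently strongly convex
regularizer.\footnote{We use the numbering of the arXiv version of that paper.}

These results give sufficient conditions, and they leave open both which pairs
$(L,S)$ admit \eqref{eq:form} and how small $K$ can be. For $d$-class
classification, the order $K=\Theta(d)$ is known for the smooth hinge loss
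\citep{vdH20,vdHFC21}. For the logistic loss, the upper and lower bounds of
\citet{SBTO24} differ by a factor of order $\ln^2d$. For multilabel classification
and ranking, we are not aware of lower bounds that identify the dependence on the
size of the structure.

We answer both questions. Let $K^\star$ be the least $K\ge0$ such that
\begin{equation}\label{eq:variance}
  \min_{\hat y}\E[L(\hat y;Y)]\le \E[S(u_Y;Y)]+K\,\E\norm{u_Y-\E u_Y}_2^2
\end{equation}
for every random output $Y$ and every family of scores $(u_y)_{y\in\Y}$. The left
side is the loss of a predictor that does not see $Y$. The right side is the loss
of a score that may depend on $Y$ but pays for its variance. Our main result
(Theorem~\ref{thm:main}) is that \emph{the optimal coefficient in \eqref{eq:form}
is exactly $K^\star$}. Beyond non-negativity, it assumes only that $S$ is convex.
The upper bound rests on \emph{envelope decoding} (Section~\ref{sec:decoding}).
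The lower bound turns any violation of \eqref{eq:variance} into a hard sequence.
Under the assumptions of \citet{SBTO24}, we obtain a strictly smaller bound for
all parameter values, and it is the best bound expressible in their parameters
(Corollary~\ref{cor:fy}).

On concrete problems the gain is much larger, as Table~\ref{tab:main} shows.
Section~\ref{sec:exact} computes $K^\star$ for quadratic and entropic regularizers
on broad classes of output sets. Once the scales of the two losses are fixed, the
answer does not depend on the combinatorial structure of $\Y$, and a simple
projection algorithm attains it.

\begin{table}[t]
\centering
\caption{The coefficient $K$ in \eqref{eq:form}. The first four previous bounds
are from \citet{SBTO24}, with the same losses and normalizations; the last two are
from \citet{vdH20}. The last column is optimal over all learners.}
\label{tab:main}
\smallskip
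\begin{tabular}{llll}
\toprule
Problem & Surrogate & Previous bound & $K^\star$\\
\midrule
Multilabel; ordinal regression & SparseMAP & $8/\sqrt d$ \ ($d\ge64$) & $2/(d-4)$ \ ($d\ge5$)\\
Ranking, permutation matrices & entropic, $\beta=1$ & $n$ & $\Theta(1/(n\ln^2n))$\\
Ranking, permutahedron & SparseMAP & $\Theta(d^{-3/2})$ & $6/(d^3-d-12)$ \ ($d\ge3$)\\
Multiclass & logistic & $2.35\ldots$ & $0.186\ldots$\\
Multiclass & hinge & $d^2/(2(d-1))$ & $d^2/(4(d-1))$\\
Multiclass & smooth hinge & $2d$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

\paragraph{Online structured prediction.}
\citet{STSY25} treat bandit and delayed feedback, building on the decoder of
\citet{SBTO24}. \citet{SBC26} allow time-varying comparators and prove bounds that
are tight in their dependence on the comparator loss and path length. They also
reach more target losses through the convolutional Fenchel--Young losses of
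\citet{CBFA25}. Theorem~\ref{thm:main} covers these convex surrogates too. Bounds
that depend on the input dimension and on $T$, such as those of improper logistic
regression \citep{FKLMS18}, are not comparable with \eqref{eq:form}.

\paragraph{Origins of the techniques.}
Our update is an implicit, or passive-aggressive, step
\citep{KW97,CDKSS06,KB10}, and its telescoping analysis is standard.
\citet[Lemma~1]{vdH20} compares the target loss with the surrogate loss minus a
squared-gradient term; that quantity is a lower bound on the Moreau envelope used
here. Moreau envelopes also govern sharp generalization bounds for Gaussian data
\citep{ZKSSS22}. Choosing a prediction whose losses lie below a given vector
resembles the substitution step of \citet{Vovk90}, and minimax duality is a
familiar way to decide whether a regret bound is achievable \citep{FRS15}. Bayes
risks of target and surrogate losses are compared in the study of consistency
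\citep{FFW19,NBR20}. Our lower bound starts from the orthogonal inputs and random
labels of \citet{vdHFC21} and \citet{SBTO24}; we add a weak shared coordinate,
which makes the construction exactly tight.

\section{Preliminaries}

We write $\triangle^k$ for the probability simplex in $\R^k$, $e_i$ for a standard
basis vector, and $\mathbf 1$ for the all-ones vector. Let
$H(q)=-\sum_iq_i\ln q_i$ for any non-negative vector $q$, and let
$h(a)=H((a,1-a))$. The function $I_{\mathcal C}$ is zero on $\mathcal C$ and
$+\infty$ elsewhere.

\subsection{Problem Setting}

The output set $\Y$ and prediction set $\widehat\Y$ are finite; they coincide in
all our examples. The target loss $L:\widehat\Y\times\Y\to\R_{\ge0}$ is arbitrary.
The surrogate loss $S:\R^d\times\Y\to\R_{\ge0}$ is convex, hence continuous, in
its first argument. In round $t$, an adversary who knows the past chooses
$y_t\in\Y$ and $x_t\in\R^N$ with $\norm{x_t}_2\le C$, where $C>0$ is known. The
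learner sees $x_t$, draws $\hat y_t\in\widehat\Y$, and observes $y_t$.

For $B>0$, the \emph{minimax surrogate regret} is
\[
  \Reg^\star(B)=\sup_{N}\ \inf_{\text{learner}}\ \sup_{T\ge0}\
  \sup_{(x_t,y_t)_{t\le T}}\ \sup_{\norm{U}_\F\le B}\E[\Reg_T(U)]\in[0,\infty].
\]
The infimum ranges over all randomized learners. They may know $N$ and $B$ and need
not use linear scores. The sequences here are fixed in advance, which only
strengthens our lower bounds; our upper bounds hold against adaptive adversaries.

\subsection{Fenchel--Young Loss}

For $\Y\subset\R^d$ and a regularizer $\Omega=\Psi+I_{\conv(\Y)}$, the
Fenchel--Young loss \citep{BMN20} is
\begin{equation}\label{eq:fy}
  S_\Omega(\theta;y)=\max_{q\in\conv(\Y)}\{\ip{\theta,q-y}+\Psi(y)-\Psi(q)\}.
\end{equation}
We record the setting of \citet{SBTO24} for comparison. It is not needed for our
main theorem.

\begin{assumption}\label{as:old}
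We have $\widehat\Y=\Y\subset\R^d$ and $S=S_\Omega$. For a norm $\norm\cdot$ and
constants $\kappa,\nu,\gamma,\lambda>0$:
(i) $\norm\cdot_2\le\kappa\norm\cdot$;
(ii) distinct outputs are at distance at least $\nu$;
(iii) $L(\cdot;y)$ extends affinely to $\conv(\Y)$ with
$0\le L(q;y)\le\gamma\norm{q-y}$;
(iv) $\Psi$ is of Legendre type and $\lambda$-strongly convex in $\norm\cdot$ on
$\conv(\Y)\subseteq\dom\Psi$, and $\dom\Psi^*=\R^d$.
We write $\rho=4\gamma/(\lambda\nu)$.
\end{assumption}

\begin{proposition}[{\citealp[Proposition~2.3, Lemma~3.1, Theorem~4.2]{SBTO24}}]
\label{prop:old}
Under Assumption~\ref{as:old}, $S$ is differentiable in $\theta$ with
$\norm{\nabla S(\theta;y)}_2^2\le(2\kappa^2/\lambda)S(\theta;y)$, and some
randomized map $\psi:\R^d\to\Y$ satisfies
$\E[L(\psi(\theta);y)]\le\rho S(\theta;y)$ for all $\theta$ and $y$. If $\rho<1$,
then \eqref{eq:form} is achievable with
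\begin{equation}\label{eq:old}
  K=\frac{\rho\kappa^2}{2\lambda\,m(1-m)},\qquad m=\min\{1/2,1-\rho\}.
\end{equation}
\end{proposition}

\subsection{Examples}\label{sec:examples}

For $\beta>0$, we call $S_\Omega$ the \emph{SparseMAP loss} \citep{NMBC18} if
$\Psi=\frac\beta2\norm\cdot_2^2$ and the \emph{entropic loss} if $\Psi=-\beta H$.
The five examples of \citet[Section~2.3 and Appendix~C]{SBTO24} share the following
property.

\begin{assumption}\label{as:sphere}
The set $\widehat\Y=\Y\subset\R^d$ has at least two points and lies on a Euclidean
sphere with center $o$. The target loss is $L(\hat y;y)=w\norm{\hat y-y}_2^2$ for
some $w>0$.
\end{assumption}

\paragraph{Multiclass classification.}
Here $\Y=\{e_1,\dots,e_d\}$ and $o=0$, and the 0-1 loss has $w=1/2$. The logistic
loss $\log_2\sum_j\exp(\theta_j-\theta_i)$ of class $i$ is $1/\ln2$ times the
entropic loss with $\beta=1$.

\paragraph{Multilabel classification and ordinal regression.}
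Here $\Y$ is $\{0,1\}^d$ or its subset of non-increasing vectors, and
$o=\mathbf 1/2$. The Hamming loss divided by $d$ has $w=1/d$. The surrogate is
SparseMAP with $\beta=1$. In \eqref{eq:old}, $\kappa=\lambda=1$ and
$\rho=4/\sqrt d$.

\paragraph{Ranking.}
For $n\times n$ permutation matrices, $o=0$, and the fraction of misplaced items
has $w=1/(2n)$. The surrogate is entropic, and \eqref{eq:old} has $\kappa=1$,
$\lambda=\beta/n$, and $\rho=1/(2\beta)$. Alternatively, let $\Y$ consist of the
permutations of $(1,\dots,d)$, with
$L(\hat y;y)=6\ip{y,y-\hat y}/(d^3-d)$. Then $o=0$ and $w=3/(d^3-d)$. The
surrogate is SparseMAP with $\beta=1$, and \eqref{eq:old} has $\kappa=\lambda=1$
and $\rho=\Theta(d^{-3/2})$.

\section{Envelope Decoding}\label{sec:decoding}

For a distribution $p$ on $\Y$, let
$\underline L(p)=\min_{\hat y}\E_{Y\sim p}[L(\hat y;Y)]$ be the Bayes risk. We
use a localized form of \eqref{eq:variance}.

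\begin{definition}\label{def:K}
For $R\in(0,\infty]$, let $K_R$ be the least $K\in[0,\infty)$ such that
\begin{equation}\label{eq:K}
  \underline L(p)\le\E_{Y\sim p}\bigl[S(u_Y;Y)+K\norm{u_Y-\theta}_2^2\bigr]
\end{equation}
for all distributions $p$, all families $(u_y)_{y\in\Y}$ in $\R^d$, and all
$\theta\in\R^d$ with $\norm\theta_2\le R$. If there is no such $K$, let
$K_R=\infty$. Put $K^\star=K^\star(L,S)=K_\infty$.
\end{definition}

The admissible values of $K$ form a closed, upward-closed set. Hence $K_R$ is well
defined and non-decreasing in $R$, and $K^\star=\sup_{R<\infty}K_R$. The right
side of \eqref{eq:K} is minimized at $\theta=\E u_Y$, so this definition of
$K^\star$ agrees with \eqref{eq:variance}.

The \emph{Moreau envelope} of $S$ is
\begin{equation}\label{eq:envelope}
  M_K(\theta;y)=\inf_{u\in\R^d}\bigl\{S(u;y)+K\norm{u-\theta}_2^2\bigr\}.
\end{equation}
For $K>0$, the infimum is attained at a unique point $P_K(\theta;y)$. Given
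$\theta$, \emph{envelope decoding} samples from a distribution $\pi_K(\theta)$ on
$\widehat\Y$ that attains
\begin{equation}\label{eq:game}
  \min_{\pi}\ \max_{y\in\Y}\
  \bigl\{\E_{\hat y\sim\pi}[L(\hat y;y)]-M_K(\theta;y)\bigr\}.
\end{equation}
The next lemma says exactly when the envelope can pay for the target loss.

\begin{lemma}\label{lem:decoding}
Let $K\in[0,\infty)$. Then $K\ge K_R$ if and only if, for every $\theta$ with
$\norm\theta_2\le R$, some distribution $\pi$ satisfies
\[
  \E_{\hat y\sim\pi}[L(\hat y;y)]\le M_K(\theta;y)\qquad\text{for all }y\in\Y.
\]
In that case $\pi=\pi_K(\theta)$ has this property.
\end{lemma}

\begin{proof}
By the minimax theorem for finite games, the value of \eqref{eq:game} equals
$\max_p\{\underline L(p)-\E_{Y\sim p}[M_K(\theta;Y)]\}$. Minimizing the right side
of \eqref{eq:K} over each $u_y$ separately gives $\E_{Y\sim p}[M_K(\theta;Y)]$.
The value is therefore non-positive exactly when \eqref{eq:K} holds at $\theta$
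for all $p$ and $(u_y)$.
\end{proof}

\paragraph{Implementation.}
Once the envelopes are evaluated, \eqref{eq:game} is a linear program with one
constraint per output. For the 0-1 loss, any $\pi$ with
$\pi_y\ge1-M_K(\theta;y)$ for all $y$ suffices. For exponentially large $\Y$, we
make no general efficiency claim. Section~\ref{sec:exact} avoids this program for
all the examples above.

\section{Minimax Surrogate Regret for Online Structured Prediction}

Algorithm~\ref{alg:prox} combines envelope decoding with a proximal step on the
score. The step decreases a potential by at least the envelope minus the
comparator's loss, which is just what Lemma~\ref{lem:decoding} requires.

\begin{algorithm}[t]
\caption{Proximal learning with envelope decoding}\label{alg:prox}
\begin{algorithmic}[1]
\REQUIRE Radius $B\in(0,\infty]$ and a finite $K\ge K_{CB}$
\STATE $W_1\gets0$
\FOR{$t=1,2,\dots$}
  \STATE Receive $x_t$, set $\theta_t=W_tx_t$, play $\hat y_t\sim\pi_K(\theta_t)$,
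         and observe $y_t$
  \STATE $\theta_t^+\gets P_K(\theta_t;y_t)$ \quad (if $K=0$, set $\theta_t^+=\theta_t$)
  \STATE $W_{t+1}\gets$ Euclidean projection of
         $W_t+C^{-2}(\theta_t^+-\theta_t)x_t^\top$ onto $\{W:\norm W_\F\le B\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg:prox} satisfies $\Reg_T(U)\le KC^2\norm U_\F^2$ for every
sequence, every $T$, and every $U$ with $\norm U_\F\le B$.
\end{proposition}

\begin{proof}
Since $\norm{\theta_t}_2\le CB$, Lemma~\ref{lem:decoding} gives
$\E_t[L(\hat y_t;y_t)]\le M_K(\theta_t;y_t)$. Put $u=Ux_t$. If $K=0$, then
$M_K(\theta_t;y_t)\le S(u;y_t)$ and we are done. Otherwise, the objective in
\eqref{eq:envelope} is $2K$-strongly convex with minimizer $\theta_t^+$, so
\[
  S(u;y_t)+K\norm{u-\theta_t}_2^2\ge M_K(\theta_t;y_t)+K\norm{u-\theta_t^+}_2^2.
\]
Projection does not increase the distance to $U$, and $\norm{x_t}_2\le C$. Thus
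\begin{align*}
  C^2\bigl(\norm{W_{t+1}-U}_\F^2-\norm{W_t-U}_\F^2\bigr)
  &\le2\ip{\theta_t^+-\theta_t,\theta_t-u}+\norm{\theta_t^+-\theta_t}_2^2\\
  &=\norm{u-\theta_t^+}_2^2-\norm{u-\theta_t}_2^2.
\end{align*}
Together, these inequalities yield
\begin{equation}\label{eq:step}
  \E_t[L(\hat y_t;y_t)]-S(Ux_t;y_t)
  \le KC^2\bigl(\norm{W_t-U}_\F^2-\norm{W_{t+1}-U}_\F^2\bigr).
\end{equation}
Sum over $t$ and use $W_1=0$.
\end{proof}

We next show that no learner can do better. Suppose \eqref{eq:K} fails at a score
$\theta$. We give all inputs a small common component, in which the comparator
stores $\theta$ once. Each input also has a fresh coordinate, in which the
comparator stores only the correction $u_{y_t}-\theta$. Let
$\bar S_R=\max\{S(\theta;y):\norm\theta_2\le R,\ y\in\Y\}$, which is finite for
$R<\infty$.

\begin{proposition}\label{prop:lower}
If $0<R<CB<\infty$, then
\[
  \Reg^\star(B)\ge K_R\,(CB-R)^2-\bar S_R.
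\]
In particular, $\Reg^\star(B)=\infty$ if $K_R=\infty$.
\end{proposition}

\begin{proof}
The case $K_R=0$ is trivial. Fix $0<K<K_R$, and put $Q=(CB-R)^2$ and
$Q'=Q-\bar S_R/K$. It suffices to prove $\Reg^\star(B)\ge KQ'$ and let
$K\uparrow K_R$. We may assume $Q'>0$.

As $K<K_R$, there are $p$ and $\theta$ with $\norm\theta_2\le R$ and
$\underline L(p)>\E_{Y\sim p}[M_K(\theta;Y)]$. Define
\[
  u_y=P_K(\theta;y),\quad v_y=\norm{u_y-\theta}_2^2,\quad
  v=\E_{Y\sim p}[v_Y],\quad g=\underline L(p)-\E_{Y\sim p}[S(u_Y;Y)].
\]
Then $g>Kv\ge0$. Also $Kv_y\le M_K(\theta;y)\le S(\theta;y)\le\bar S_R$.

Fix an integer $N\ge1$. Draw $y_1,y_2,\dots$ independently from $p$, and set
\[
  Z_t=\sum_{s\le t}v_{y_s},\qquad \tau=\inf\{t:Z_t>Q'\},\qquad T=\min\{\tau,N\}.
\]
Each increment is at most $\bar S_R/K$, so $Z_T\le Q$. Let $\alpha=R/(CB)$, and
let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$. For $1\le t\le T$, define
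\[
  x_t=C\bigl(\sqrt\alpha\,e_0+\sqrt{1-\alpha}\,e_t\bigr),\qquad
  Ue_0=\frac{\theta}{C\sqrt\alpha},\qquad
  Ue_t=\frac{u_{y_t}-\theta}{C\sqrt{1-\alpha}},
\]
and let the other columns of $U$ vanish. Then $\norm{x_t}_2=C$, $Ux_t=u_{y_t}$, and
\[
  C^2\norm U_\F^2\le\frac{R^2}{\alpha}+\frac{Q}{1-\alpha}
  =R\,CB+(CB-R)\,CB=C^2B^2.
\]

Fix any learner. The event $\{T\ge t\}$ is determined by $y_1,\dots,y_{t-1}$.
Given these outputs and the learner's randomness, $y_t$ still has law $p$. Each
round that is played therefore contributes at least $g$ to the expected regret and
exactly $v$ to $\E[Z_T]$. Hence
\[
  \E[\Reg_T(U)]\ge g\,\E[T],\qquad \E[Z_T]=v\,\E[T].
\]
The horizon, sequence, and comparator do not depend on the learner's randomness,
so one of their realizations has expected regret at least $g\,\E[T]$. Thus
$\Reg^\star(B)\ge g\,\E[T]$ for every $N$.

If $v=0$, then $T=N$ almost surely and $\Reg^\star(B)=\infty$. If $v>0$, then
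$\tau<\infty$ almost surely, and
$g\,\E[T]\ge K\,\E[Z_T]\ge KQ'\,\mathbb P(\tau\le N)\to KQ'$ as $N\to\infty$.
\end{proof}

The two propositions give our main result.

\begin{theorem}\label{thm:main}
Let $L$ be any target loss and $S$ any non-negative convex surrogate loss.
\begin{enumerate}
\item[(a)] If $K^\star<\infty$, Algorithm~\ref{alg:prox} with $B=\infty$ and
$K=K^\star$ satisfies, for every sequence and all $T$ and $U$,
\[
  \sum_{t=1}^T\E_t[L(\hat y_t;y_t)]\le\sum_{t=1}^TS(Ux_t;y_t)+K^\star C^2\norm U_\F^2.
\]
\item[(b)] Whether $K^\star$ is finite or not,
$\displaystyle\lim_{B\to\infty}\Reg^\star(B)/(C^2B^2)=K^\star$.
\item[(c)] $\Reg^\star(B)$ is finite for all $B<\infty$ if and only if $K_R$ is
finite for all $R<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives (a) and
$\Reg^\star(B)\le K_{CB}C^2B^2\le K^\star C^2B^2$. For each fixed $R<\infty$,
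Proposition~\ref{prop:lower} gives
$\liminf_{B\to\infty}\Reg^\star(B)/(C^2B^2)\ge K_R$. Taking the supremum over $R$
proves (b). The bound $\Reg^\star(B)\le K_{CB}C^2B^2$ and the last assertion of
Proposition~\ref{prop:lower} prove (c).
\end{proof}

Thus \eqref{eq:form} is achievable in every input dimension if and only if
$K\ge K^\star$. Knowing the comparator's norm, or allowing an additive term
$o(\norm U_\F^2)$, does not lower the coefficient.

\paragraph{High-probability bound.}
Slightly inflating the target loss absorbs the fluctuations caused by sampling.

\begin{theorem}\label{thm:hp}
Let $L\le L_{\max}$ with $L_{\max}>0$, let $\varepsilon,\delta\in(0,1)$, and
suppose $K=K^\star(L/(1-\varepsilon),S)$ is finite. Run the learner of
Theorem~\ref{thm:main}(a) for the target loss $L/(1-\varepsilon)$. With probability
at least $1-\delta$, simultaneously for all $T$ and $U$,
\[
  \sum_{t=1}^TL(\hat y_t;y_t)\le\sum_{t=1}^TS(Ux_t;y_t)+KC^2\norm U_\F^2
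  +\frac{L_{\max}}{2\varepsilon}\ln\frac1\delta.
\]
\end{theorem}

\begin{proof}
Let $X_t=L(\hat y_t;y_t)/L_{\max}\in[0,1]$. Convexity gives
$\E_t[e^{2\varepsilon X_t}]\le\exp((e^{2\varepsilon}-1)\E_t[X_t])$, and
$j!\ge2^{j-1}$ gives $e^{2\varepsilon}-1\le2\varepsilon/(1-\varepsilon)$. So
$\exp\bigl(2\varepsilon\sum_{t\le T}(X_t-\E_t[X_t]/(1-\varepsilon))\bigr)$ is a
non-negative supermartingale starting at one. By Ville's inequality, it never
exceeds $1/\delta$ with probability at least $1-\delta$. Take logarithms and apply
Theorem~\ref{thm:main}(a).
\end{proof}

\begin{remark}[Known horizon]
Part (b) remains true if the learner is told $T$. In the proof of
Proposition~\ref{prop:lower}, the horizon is already deterministic when $v=0$.
Otherwise fix $\varepsilon\in(0,1)$ and take $T=\lfloor(1-\varepsilon)Q/v\rfloor$.
Chebyshev's inequality gives $\mathbb P(Z_T>Q)=O(1/T)$ as $B\to\infty$. On that
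event, replace $U$ by zero at a cost of $O(T)$. The expected regret is then at
least $gT-O(1)\ge(1-\varepsilon)KQ-O(1)$.
\end{remark}

\begin{remark}[Time-varying comparators]
Let $\norm{U_t}_\F\le B<\infty$ for all $t$. Apply \eqref{eq:step} with $U=U_t$.
Replacing $U_t$ by $U_{t+1}$ changes $\norm{W_{t+1}-U_t}_\F^2$ by at most
$4B\norm{U_{t+1}-U_t}_\F$. The regret against $(U_t)$ is therefore at most
$KC^2(B^2+4B\sum_{t<T}\norm{U_{t+1}-U_t}_\F)$. So a path-length bound of the kind
proved by \citet{SBC26} holds whenever $K_{CB}<\infty$.
\end{remark}

\subsection{Application to Fenchel--Young Losses}

We now compare Theorem~\ref{thm:main} with the earlier bound under identical
assumptions.

\begin{corollary}\label{cor:fy}
Under Assumption~\ref{as:old} with $\rho<1$,
\[
  K^\star\le\frac{\rho\kappa^2}{2\lambda(1-\rho)}
  =\frac{2\gamma\kappa^2}{\lambda(\lambda\nu-4\gamma)},
\]
which is strictly smaller than \eqref{eq:old}. For all $\kappa,\nu,\gamma,\lambda>0$,
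there is an instance of Assumption~\ref{as:old} for which equality holds if
$\rho<1$, and for which $\Reg^\star(B)=\infty$ for all large $B$ if $\rho\ge1$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:old}, the gradient of $\sqrt{S(\cdot;y)+\varepsilon}$ has
norm at most $\kappa/\sqrt{2\lambda}$ for every $\varepsilon>0$. Letting
$\varepsilon\downarrow0$ gives
$\sqrt{S(\theta;y)}\le\sqrt{S(u;y)}+\kappa\norm{u-\theta}_2/\sqrt{2\lambda}$.
Since $\rho(s+t)^2\le s^2+\rho t^2/(1-\rho)$, we obtain, for all $u$,
\[
  \E[L(\psi(\theta);y)]\le\rho S(\theta;y)
  \le S(u;y)+\frac{\rho\kappa^2}{2\lambda(1-\rho)}\norm{u-\theta}_2^2.
\]
Lemma~\ref{lem:decoding} now bounds $K^\star$. The improvement is strict because
$m(1-m)<m\le1-\rho$ in \eqref{eq:old}.

For the last claim, take $d=1$, $\norm y=|y|/\kappa$, $\Y=\{0,\kappa\nu\}$,
$L(q;y)=\gamma\norm{q-y}$, and $\Psi(q)=\lambda q^2/(2\kappa^2)$. This instance
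satisfies Assumption~\ref{as:old}. It also satisfies Assumption~\ref{as:sphere}
with $w=\gamma/(\kappa^2\nu)$, and its surrogate is SparseMAP with
$\beta=\lambda/\kappa^2$. As $4w/\beta=\rho$, the claim follows from
Theorem~\ref{thm:sparse} below.
\end{proof}

Two consequences follow. First, the factor $4$ in $\rho$ cannot be reduced by any
decoder, since the proof would then give $K^\star<\infty$ for the last instance at
$\lambda\nu=4\gamma$. \citet[Appendix~D]{SBTO24} had located this factor, for their
decoder, in $[2/\ln2,4]$. Second, take $\varepsilon=(1-\rho)/2$ and
$L_{\max}=\gamma\max_{y,y'}\norm{y-y'}$ in Theorem~\ref{thm:hp}. Then
$K\le\rho\kappa^2/(\lambda(1-\rho))$, which halves the comparator term of their
Theorem~4.3 and leaves its deviation term unchanged.

\section{Exact Surrogate Regret for Specific Problems}\label{sec:exact}

Corollary~\ref{cor:fy} is sharp over the whole class of Assumption~\ref{as:old},
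but an individual problem can be far easier. We now compute $K^\star$ under
Assumption~\ref{as:sphere}. Define $\ell(q;y)=\ip{y-o,y-q}$. Since $\Y$ lies on a
sphere, $L(\hat y;y)=2w\,\ell(\hat y;y)$. A random prediction with mean $q$
therefore has expected loss $2w\,\ell(q;y)$.

\begin{algorithm}[t]
\caption{Projection and sampling}\label{alg:proj}
\begin{algorithmic}[1]
\REQUIRE Step size $\eta>0$ and offset $b\in\R^d$
\STATE $W_1\gets0$
\FOR{$t=1,2,\dots$}
  \STATE Receive $x_t$ and let $q_t$ be the Euclidean projection of $W_tx_t+b$ onto $\conv(\Y)$
  \STATE Play a random $\hat y_t\in\Y$ with mean $q_t$, and observe $y_t$
  \STATE $W_{t+1}\gets W_t+\eta C^{-2}(y_t-q_t)x_t^\top$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The update of Algorithm~\ref{alg:proj} is gradient descent on a projection-based
loss \citep{NMBC18,Blondel19}. We use it even when the comparator is charged the
entropic loss. Each round needs one projection and a decomposition of $q_t$ into a
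convex combination of outputs. We treat both as exact;
\citet[Section~3.1]{SBTO24} discuss their computation by Frank--Wolfe methods.

\begin{lemma}\label{lem:proj}
Under Assumption~\ref{as:sphere}, suppose $r,A,D>0$ and $u_0\in\R^d$ satisfy
$A-D>2w$ and
\begin{equation}\label{eq:minorant}
  S(u;y)\ge r\ip{u-u_0,q-y}+A\,\ell(q;y)-D\norm{q-y}_2^2
\end{equation}
for all $u\in\R^d$, $y\in\Y$, and $q\in\conv(\Y)$. Put $s=A-2w$. Then
Algorithm~\ref{alg:proj} with $\eta=2(1-D/s)$ and $b=o-(r/s)u_0$ achieves
\eqref{eq:form} for all $T$ and $U$ with
\[
  K=\frac{r^2}{4(A-D-2w)}.
\]
Consequently, $K^\star\le K$.
\end{lemma}

\begin{proof}
Write $g_t=y_t-q_t$, $\ell_t=\ell(q_t;y_t)$, and $V=(r/s)U$. Optimality of the
projection gives $\ip{W_tx_t+b-q_t,g_t}\le0$, that is,
\[
  s\ip{W_tx_t,g_t}\le s\ell_t-s\norm{g_t}_2^2+r\ip{u_0,g_t}.
\]
Apply \eqref{eq:minorant} with $u=Ux_t$, and then this inequality:
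\begin{align*}
  2w\ell_t-S(Ux_t;y_t)
  &\le s\ip{Vx_t,g_t}-r\ip{u_0,g_t}-s\ell_t+D\norm{g_t}_2^2\\
  &\le s\Bigl(\ip{(V-W_t)x_t,g_t}-\frac\eta2\norm{g_t}_2^2\Bigr)\\
  &\le\frac{sC^2}{2\eta}\bigl(\norm{W_t-V}_\F^2-\norm{W_{t+1}-V}_\F^2\bigr).
\end{align*}
The last step expands the update and uses $\norm{x_t}_2\le C$. Summing gives
$\Reg_T(U)\le r^2C^2\norm U_\F^2/(2\eta s)$, and $2\eta s=4(A-D-2w)$.
Theorem~\ref{thm:main}(b) then implies $K^\star\le K$.
\end{proof}

To verify \eqref{eq:minorant}, we evaluate the maximand of \eqref{eq:fy} at
$y+r(q-y)$, where $r\in(0,1]$:
\begin{equation}\label{eq:segment}
  S_\Omega(u;y)\ge r\ip{u,q-y}+\Psi(y)-\Psi(y+r(q-y)).
\end{equation}

\subsection{SparseMAP Loss}

\begin{theorem}\label{thm:sparse}
Under Assumption~\ref{as:sphere}, let $S$ be the SparseMAP loss. If $\beta>4w$, then
\[
  K^\star=\frac{2w}{\beta(\beta-4w)},
\]
and Algorithm~\ref{alg:proj} with $\eta=2(1-4w/\beta)$ and $b=-o$ attains it. If
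$\beta\le4w$, then $\Reg^\star(B)=\infty$ for all large $B$.
\end{theorem}

\begin{proof}
Suppose $\beta>4w$ and take $r=4w/\beta$. Expanding the square in
\eqref{eq:segment} gives \eqref{eq:minorant} with $u_0=\beta o$, $A=4w$, and
$D=8w^2/\beta$. Lemma~\ref{lem:proj} yields the upper bound and the stated
parameters.

For the lower bound, let $\beta>0$ be arbitrary. Choose distinct $y,y'\in\Y$ at
minimum Euclidean distance $\Delta$, and let $p$ be uniform on them. Every
prediction differs from at least one of the two, so
$\underline L(p)\ge w\Delta^2/2$. For $m\in\R$, set
\[
  \theta=\tfrac\beta2(y+y'),\qquad
  u_y=\theta+\tfrac{m\beta}2(y-y'),\qquad
  u_{y'}=\theta-\tfrac{m\beta}2(y-y').
\]
Dropping the constraint in \eqref{eq:fy} gives
$S(u;z)\le\norm{u-\beta z}_2^2/(2\beta)$ for $z\in\Y$. Hence any $K\ge0$ for which
\eqref{eq:K} holds at this $\theta$ satisfies
$4w\le\beta(1-m)^2+2K\beta^2m^2$. With $m=1/(1+2K\beta)$, this becomes
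\[
  2w\le K\beta(\beta-4w).
\]
If $\beta>4w$, this is the desired bound. Otherwise no such $K$ exists, so
$K_R=\infty$ for $R>\norm\theta_2$, and Proposition~\ref{prop:lower} applies.
\end{proof}

Taking $\beta=1$ with $w=1/d$ and $w=3/(d^3-d)$ gives the SparseMAP rows of
Table~\ref{tab:main}. For multilabel classification, the regret is finite for all
$B$ exactly when $d\ge5$, whereas \eqref{eq:old} requires $d\ge17$.

\subsection{Entropic and Logistic Losses}

Here we need a sharp quadratic lower bound on the entropy along segments from a
vertex. Appendix~\ref{app:entropy} contains its proof.

\begin{lemma}\label{lem:entropy}
Let $a\in(0,1/2]$ and $\Lambda=-\ln(1-a)$. For all $q\in\triangle^k$ and
$j\in\{1,\dots,k\}$,
\[
  H\bigl(e_j+2a(q-e_j)\bigr)\ge2\bigl(h(a)+\Lambda\bigr)(1-q_j)-2\Lambda\norm{q-e_j}_2^2.
\]
\end{lemma}

The next theorem covers sequences of $n$ symbols under arbitrary constraints,
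including single classes and permutations.

\begin{theorem}\label{thm:entropic}
Let $\widehat\Y=\Y\subseteq\{e_1,\dots,e_k\}^n\subset\R^{nk}$ have at least two
points. Let $L(\hat y;y)=w\norm{\hat y-y}_2^2$ with $w>0$, and let $S$ be the
entropic loss. If $\beta\ln2>w$, then
\begin{equation}\label{eq:entropicK}
  K^\star=\min\Bigl\{\frac{a^2}{2(\beta h(a)-w)}:\ 0<a\le\tfrac12,\ \beta h(a)>w\Bigr\},
\end{equation}
and Algorithm~\ref{alg:proj} attains it with $b=0$ and a suitable $\eta$. If
$\beta\ln2\le w$, then $K^\star=\infty$.
\end{theorem}

\begin{proof}
Assumption~\ref{as:sphere} holds with $o=0$, and $H(y)=0$ for $y\in\Y$. Take
$r=2a$ in \eqref{eq:segment} and sum Lemma~\ref{lem:entropy} over the $n$ blocks.
This gives \eqref{eq:minorant} with $u_0=0$, $A=2\beta(h(a)+\Lambda)$, and
$D=2\beta\Lambda$. For each feasible $a$, Lemma~\ref{lem:proj} thus achieves the
objective value in \eqref{eq:entropicK}. When $\beta\ln2>w$, the minimum exists
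because the objective is continuous and diverges at the left end of the feasible
interval.

For the lower bound, let $p$ be uniform on two outputs $y,y'$ that differ in
$J\ge1$ blocks. In each of these blocks, any prediction errs with probability at
least $1/2$, so $\underline L(p)\ge wJ$. For $\sigma,m>0$, set
\begin{equation}\label{eq:twopoint}
  \theta=\sigma(y+y'),\qquad
  u_y=\theta+\tfrac m2(y-y'),\qquad u_{y'}=\theta-\tfrac m2(y-y').
\end{equation}
Both scores are at squared distance $Jm^2/2$ from $\theta$. Enlarging $\conv(\Y)$
to $(\triangle^k)^n$ in \eqref{eq:fy} gives
\[
  S(u;y)\le\beta\sum_{i=1}^n\ln\sum_{j=1}^k\exp\bigl((u_{ij}-u_{ij_i})/\beta\bigr),
\]
where $e_{j_i}$ is the $i$th block of $y$. At $u=u_y$, the right side tends to
$J\beta\ln(1+e^{-m/\beta})$ as $\sigma\to\infty$, and likewise for $y'$. Every
finite $K>0$ with $K\ge K^\star$ therefore satisfies
\begin{equation}\label{eq:scalar}
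  w\le\beta\ln(1+e^{-m/\beta})+Km^2/2\qquad\text{for all }m>0.
\end{equation}
By the intermediate value theorem, some $m>0$ satisfies $Km=1/(1+e^{m/\beta})$.
Call this common value $a\in(0,1/2)$. Then
$\beta\ln(1+e^{-m/\beta})=\beta h(a)-am$, so \eqref{eq:scalar} gives
$w\le\beta h(a)-a^2/(2K)$. Thus $a$ is feasible in \eqref{eq:entropicK}, and $K$ is
at least its objective value. Feasibility also forces $\beta\ln2>w$, which proves
the last assertion.
\end{proof}

\paragraph{Ranking.}
With $w=1/(2n)$, the coefficient is finite exactly when $\beta>1/(2n\ln2)$, whereas
\eqref{eq:old} requires $\beta>1/2$. For $\beta=1$, we have
$K^\star=\Theta(1/(n\ln^2n))$. To see this, note that $h(a)=\Theta(a\ln(1/a))$ on
$(0,1/2]$. The solution of $h(a)=1/n$ is $\Theta(1/(n\ln n))$ and has objective
value $na^2$. Conversely, every feasible $a$ is $\Omega(1/(n\ln n))$ and has value
at least $a^2/(2h(a))=\Omega(a/\ln(1/a))$.

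\paragraph{Multiclass classification.}
For the logistic loss we can also bound the lower-order term uniformly in $d$.

\begin{corollary}\label{cor:logistic}
For the 0-1 and logistic losses with any $d\ge2$ classes,
\[
  K^\star=K_{\log}:=\min_{0<a\le1/2,\ 2h(a)>\ln2}\
  \frac{a^2}{(2h(a)-\ln2)\ln2}=0.186\ldots.
\]
There is an absolute constant $c$ such that, whenever $CB\ge1$,
\[
  K_{\log}C^2B^2-c\,CB\ln(dCB)\le\Reg^\star(B)\le K_{\log}C^2B^2.
\]
\end{corollary}

\begin{proof}
Multiplying both losses by $\ln2$ multiplies the regret and $K^\star$ by $\ln2$.
Theorem~\ref{thm:entropic} with $n=\beta=1$ and $w=(\ln2)/2$ thus gives the
formula and the upper bound.

Let $f(m)=(1-2\log_2(1+e^{-m}))/m^2$. This function is negative near zero, positive
for large $m$, and tends to zero at infinity. It therefore has a positive maximum
at an absolute constant $m_*>0$. The value $K=f(m_*)\ln2$ satisfies
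\eqref{eq:scalar}, so the argument following \eqref{eq:scalar} gives
$f(m_*)\ge K_{\log}$.

Use \eqref{eq:twopoint} with $y=e_1$, $y'=e_2$, $m=m_*$, and $\sigma=\ln(dCB)$, and
put $R=\norm\theta_2=\sqrt2\sigma$. Since $de^{-\sigma}=1/(CB)$, both logistic
losses are at most $\log_2(1+e^{-m_*})+1/(CB\ln2)$. Hence \eqref{eq:K} gives
$K_R\ge K_{\log}-2/(m_*^2CB\ln2)$. Moreover,
$\bar S_R\le\log_2d+2R/\ln2=O(\sigma)$. If $R<CB$, the claim follows from
Proposition~\ref{prop:lower}. Otherwise $C^2B^2\le\sqrt2\,CB\sigma$, and it follows
from $\Reg^\star(B)\ge0$.
\end{proof}

So $\Reg^\star(B)=\Theta(C^2B^2)$ once $CB$ exceeds a sufficiently large constant
multiple of $\ln d$. This removes the factor $\ln^2d$ from the lower bound of
\citet[Theorem~5.2]{SBTO24}, and it reduces the upper bound of their Theorem~5.1
by a factor greater than $12$.

\subsection{Hinge Losses}

Theorem~\ref{thm:main} also covers margin losses, which lie outside
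Assumption~\ref{as:old}. We prove the following in Appendix~\ref{app:margin}.

\begin{theorem}\label{thm:margin}
Let $L$ be the 0-1 loss on $\Y=\{1,\dots,d\}$, $d\ge2$, and let
$S(\theta;y)=\phi(\theta_y-\max_{j\ne y}\theta_j)$, where $\phi:\R\to\R_{\ge0}$ is
convex and non-increasing. Then $K^\star$ is the least $K\ge0$ such that
\begin{equation}\label{eq:margin}
  \frac d{d-1}\phi(m)+Km^2\ge1\qquad\text{for all }m\ge0,
\end{equation}
or $\infty$ if there is none. In particular, $K^\star=d^2/(4(d-1))$ for the hinge
loss $\phi(m)=\max\{1-m,0\}$. For the smooth hinge loss, which equals $1-2m$ for
$m\le0$ and $\max\{1-m,0\}^2$ for $m\ge0$, we have $K^\star=d$.
\end{theorem}

Both values are half the coefficients implied by \citet[Theorems~2 and~3]{vdH20}.
The proofs also explain why $d$ appears here but not for the logistic loss. The
hardest output distribution is uniform on all $d$ classes for these margin losses,
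and uniform on just two classes for the logistic loss.

\appendix

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

We start with a known comparison between entropy and the index of coincidence
\citep[cf.][]{HT01}: every probability vector $p$ satisfies
\begin{equation}\label{eq:gini}
  H(p)\ge2\ln2\,(1-\norm p_2^2).
\end{equation}
Here is a short proof. Discard zero coordinates, and assume at least two remain,
since otherwise both sides vanish. The function
$f(x)=-\ln x/(1-x)=\sum_{i\ge0}(1-x)^i/(i+1)$ is convex and decreasing on $(0,1)$.
As $p_i+p_j\le1$ for $i\ne j$,
\[
  H(p)=\sum_{i<j}p_ip_j\bigl(f(p_i)+f(p_j)\bigr)
  \ge2f(1/2)\sum_{i<j}p_ip_j=2\ln2\,(1-\norm p_2^2).
\]

Put $z=1-q_j$. The lemma is trivial for $z=0$, so let $z\in(0,1]$. We claim that
\begin{equation}\label{eq:binary}
  h(2az)\ge2\bigl(h(a)+\Lambda\bigr)z-4\Lambda z^2.
\end{equation}
For $u\in(0,1]$, define
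\[
  F(u)=\frac{h(u)}u=1-\ln u-\sum_{i\ge1}\frac{u^i}{i(i+1)}.
\]
For $u<1$, we have $F'(u)=\ln(1-u)/u^2$. With $s=2z$ fixed, consider, for
$a\in(0,1/2]$,
\[
  G(a):=F(as)-F(a)-aF'(a)(s-1)
  =s-1-\ln s-\sum_{i\ge1}\frac{a^i}{i(i+1)}\bigl(s^i-1-i(s-1)\bigr).
\]
The series converges because $as\le1$. By Bernoulli's inequality,
$s^i-1-i(s-1)\ge0$, so $G$ is non-increasing. Hence
\[
  G(a)\ge G(1/2)=\frac{h(z)}z-4\ln2\,(1-z)\ge0,
\]
where the last step is \eqref{eq:gini} for $p=(z,1-z)$. Multiplying $G(a)\ge0$ by
$2az$ and using $aF'(a)=-\Lambda/a$ gives \eqref{eq:binary}.

Finally, let $\tilde q=(q_i/z)_{i\ne j}$, which is a probability vector. Then
\[
  H\bigl(e_j+2a(q-e_j)\bigr)=h(2az)+2azH(\tilde q),\qquad
  \norm{q-e_j}_2^2=z^2(1+\norm{\tilde q}_2^2).
\]
Convexity of $-\ln(1-a)$ on $[0,1/2]$ gives $\Lambda\le2a\ln2$. Together with
\eqref{eq:gini} and $z\ge z^2$, this implies
\[
  2azH(\tilde q)\ge2\Lambda z^2(1-\norm{\tilde q}_2^2).
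\]
Adding \eqref{eq:binary} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:margin}}\label{app:margin}

For necessity, apply \eqref{eq:K} with $p$ uniform, $\theta=0$, and
$u_y=m(e_y-\mathbf 1/d)$. Then $\underline L(p)=(d-1)/d$, $S(u_y;y)=\phi(m)$, and
$\norm{u_y}_2^2=m^2(d-1)/d$. This gives \eqref{eq:margin}.

For sufficiency, suppose $K$ satisfies \eqref{eq:margin}. Since $\phi$ is
non-increasing, \eqref{eq:margin} holds for $m<0$ as well. Fix $\theta$, and let
$I=\{y:M_K(\theta;y)<1\}$ and $k=|I|$. By Lemma~\ref{lem:decoding}, we need a
distribution $\pi$ with $\pi_y\ge1-M_K(\theta;y)$ for all $y$. One exists provided
that
\begin{equation}\label{eq:mass}
  \sum_{y\in I}M_K(\theta;y)\ge k-1.
\end{equation}
This is trivial for $k\le1$. For $k\ge2$ and $y\in I$, put
$c_y=e_y-\frac1{k-1}\sum_{j\in I\setminus\{y\}}e_j$. These vectors sum to zero and
have squared norm $k/(k-1)$. Given any scores $(u_y)_{y\in I}$, let
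\[
  m=\frac1k\sum_{y\in I}\ip{c_y,u_y}=\frac1k\sum_{y\in I}\ip{c_y,u_y-\theta}.
\]
A maximum is at least an average, so $S(u_y;y)\ge\phi(\ip{c_y,u_y})$. By Jensen's
inequality and the Cauchy--Schwarz inequality,
\[
  \frac1k\sum_{y\in I}\bigl(S(u_y;y)+K\norm{u_y-\theta}_2^2\bigr)
  \ge\frac{k-1}k\Bigl(\frac k{k-1}\phi(m)+Km^2\Bigr)\ge\frac{k-1}k.
\]
The last step uses $k/(k-1)\ge d/(d-1)$, $\phi\ge0$, and \eqref{eq:margin}. Taking
the infimum over $(u_y)$ proves \eqref{eq:mass}.

For the two hinge losses, \eqref{eq:margin} holds at $m=0$, so
$K^\star=\sup_{m>0}\bigl(1-\frac d{d-1}\phi(m)\bigr)/m^2$. Both losses vanish for
$m\ge1$, so it suffices to consider $m\in(0,1]$, where the expression is a concave
quadratic in $1/m$. For the hinge loss, its maximum is $d^2/(4(d-1))$, at $m=2/d$.
For the smooth hinge loss, its maximum is $d$, at $m=1/d$. \qed

\end{document}
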